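# A Short Proof of Rapid Mixing and Low Bias for Asynchronous Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous Gibbs sampling, threads update a shared state without locks, so an update may be computed from stale values. De Sa, Olukotun and Ré proved that, under Dobrushin's condition, this barely changes the mixing time and only slightly biases the marginals. We derive their bounds, with the same constants and without coupling, from one lemma: a weighted sum of oscillations cannot increase when the last step of the sampler is averaged out. A different choice of weights shows that bounded expected delay already suffices for $O(n\log n)$ mixing.

## 1 Introduction

Gibbs sampling draws from a distribution $\pi$ on $n$ variables by repeatedly choosing a variable at random and redrawing it from its conditional distribution. Its asynchronous, or Hogwild!, version runs this loop in several threads at once. A thread may then read values that have since been overwritten. The states no longer form a Markov chain, and $\pi$ need not be preserved.

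De Sa, Olukotun and Ré [3] showed that weak dependence between the variables limits the damage. Their main theorem says that if the total influence $\alpha$ is less than $1$, the asynchronous sampler mixes within

$$\frac{n+\alpha\tau^*}{1-\alpha}\log\frac n\epsilon$$

steps, where $\tau^*$ measures the delays. They also bound the bias for events that involve few variables.

Their proof builds a joint process of two samplers from optimal couplings. It bounds the expected distance between two random conditional distributions, derives a recurrence with unbounded memory for the disagreement probabilities, and controls that recurrence with a domination lemma. The bias bounds require a further coupling and recurrence.

We study a single sampler, and ask how much the probability of an event at time $T$ can change when one entry of the history is altered. A weighted sum of these changes is monotone in time. Our contributions are the following:

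- We prove the mixing theorem of [3] from this monotonicity. The argument uses only the triangle inequality, the definition of total variation distance, and convexity of the exponential. It needs no joint process, optimal coupling or domination lemma.
- We obtain the bias bounds of [3] from the zero-delay case of the same lemma and a telescoping sum.
- We show that, for fixed $\epsilon$, the exponential moment assumption of [3] is not needed for rapid mixing.

Lemma 1 and Theorems 1–4 below carry the numbers of the corresponding results in [3]. No result of [3] is used in the proofs.

## 2 Related Work

Lock-free Gibbs sampling appears in Smola and Narayanamurthy [13], and the name Hogwild! comes from stochastic gradient descent [10]. Johnson, Saunderson and Willsky [8] analyzed the Gaussian case. For discrete models, the closest work to ours is [3], which contains the only earlier proof of the mixing theorem that we know. Daskalakis, Dikkala and Jayanti [2] extended its coupling approach to functions of all the variables. They drop the exponential moment assumption by avoiding the mixing time of the asynchronous sampler altogether.

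Tracking the coordinate oscillations of a test function is the classical analytic approach to Dobrushin's theorem [4]; see Föllmer [6] and Simon [12]. For sequential Gibbs sampling, rapid mixing under Dobrushin-type conditions is treated by Dyer, Goldberg and Jerrum [5] and by Hayes [7]. Kontorovich and Raginsky [9] propagate oscillations through conditional expectations to prove concentration inequalities. Our telescoping sum is a finite-time form of the comparison of Glauber dynamics used by Bresler and Nagaraj [1] and Reinert and Ross [11].

What we add is the application of the oscillation method to the whole history of an asynchronous sampler, with weights that depend on time. Our condition on the weights has the same form as the recurrence in [3], to which our argument is dual. The exponential weights, the convexity estimate that verifies them, and the bound $\tau/n$ on the probability of a stale read all come from [3].

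## 3 Modeling Asynchronicity

Let $\Omega$ be a product of $n$ finite or countable sets, and let $\pi$ be a distribution on $\Omega$. Write $\pi_i(\cdot\mid x)$ for the conditional distribution of variable $i$ given the other coordinates of $x$. If the conditioning event has probability zero, we use the version that the sampler uses. Write $x^{i\leftarrow z}$ for $x$ with coordinate $i$ set to $z$.

Let $X_t=(X_{1,t},\dots,X_{n,t})$ be the state after $t$ writes. Step $t$ proceeds as follows.

1. Draw a uniform index $\tilde I_t$ and a vector of delays $(\tilde\tau_{1,t},\dots,\tilde\tau_{n,t})$, independently of each other and of the past.
2. Read the vector $\tilde v_t$ given by $\tilde v_{j,t}=X_{j,\,t-\tilde\tau_{j,t}}$.
3. With $i=\tilde I_t$, draw $z$ from $\pi_i(\cdot\mid\tilde v_t)$ and set $X_{t+1}=X_t^{i\leftarrow z}$.

The law of the delay vector may change with $t$, and its entries may depend on one another. A read that would reach before time $0$ returns the initial value, so we may take $0\le\tilde\tau_{j,t}\le t$. Sequential Gibbs sampling is the case in which every delay is zero. We write $P^{(t)}\mu$ for the law of $X_t$ when $X_0\sim\mu$, adding the subscript "seq" or "hog" where needed.

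As in [3], the parameters $\tau$ and $\tau^*$ are bounds, valid for all $j$ and $t$, of the form

$$\mathbf E[\tilde\tau_{j,t}]\le\tau,\qquad \mathbf E\big[e^{\tilde\tau_{j,t}/n}\big]\le1+\frac{\tau^*}{n}.$$

Only Theorem 3 uses the second bound.

Independence of the delays from the past is not listed in the model of [3], which states the two bounds conditionally on the past. The proofs there do use it. In their Lemma 5, both chains receive the same delays, and the probability of a given delay together with an earlier disagreement is factored as a product. Section 5.2 shows that the mixing theorem is false if this assumption is simply dropped.

## 4 The First Guarantee: Bias

We recall the definitions from [3]. Throughout, $0<\epsilon<1$ and $\omega\ge1$.

**Definition 1 (Variation distances).** The total variation distance is $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. The sparse variation distance $\|\mu-\nu\|_{{\rm SV}(\omega)}$ is the same supremum, restricted to events that depend on at most $\omega$ variables.

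**Definition 2 (Sparse estimation time).** The time $t_{{\rm SE}(\omega)}(\epsilon)$ is the least $t$ such that $\|P^{(t)}\mu-\pi\|_{{\rm SV}(\omega)}\le\epsilon$ for every $\mu$.

**Definition 3 (Total influence).** Let $a_{ij}$ be the supremum of $\|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid y)\|_{\rm TV}$ over states $x,y$ that differ only in coordinate $j$. The total influence is $\alpha=\max_i\sum_ja_{ij}$. Dobrushin's condition is $\alpha<1$.

We set $\lambda=1-(1-\alpha)/n$ and $(u)_+=\max(u,0)$. The first result compares the two samplers and holds for any $\alpha$.

**Lemma 1.** *For every initial distribution $\mu$ and every $T$,*

$$\big\|P^{(T)}_{\rm hog}\mu-P^{(T)}_{\rm seq}\mu\big\|_{{\rm SV}(\omega)}\le\frac{\omega\alpha\tau}{n^2}\sum_{k=0}^{T-1}\lambda^k\le\frac{\omega\alpha\tau T}{n^2}\,e^{(\alpha-1)_+T/n}.$$

Under Dobrushin's condition, both samplers estimate marginals in $O(n)$ steps.

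**Theorem 1.** *If $\alpha<1$, then*

$$t_{{\rm SE\text{-}seq}(\omega)}(\epsilon)\le\left\lceil\frac n{1-\alpha}\log\frac\omega\epsilon\right\rceil.$$

**Theorem 2.** *If $\alpha<1$ and $\epsilon\ge\frac{2\omega\alpha\tau}{(1-\alpha)n}$, then*

$$t_{{\rm SE\text{-}hog}(\omega)}(\epsilon)\le\left\lceil\frac n{1-\alpha}\log\frac\omega\epsilon+\frac{2\omega\alpha\tau}{(1-\alpha)^2\epsilon}\right\rceil.$$

Appendix A gives the corresponding result without Dobrushin's condition.

## 5 The Second Guarantee: Mixing Times

The asynchronous sampler need not converge to $\pi$, so mixing is measured by how quickly it forgets its starting point.

**Definition 4 (Mixing time).** The time $t_{\rm mix}(\epsilon)$ is the least $t$ such that $\|P^{(t)}\mu-P^{(t)}\pi\|_{\rm TV}\le\epsilon$ for every $\mu$.

### 5.1 Bounding the Mixing Time

**Theorem 3 (Main theorem).** *If $\alpha<1$, then*

$$t_{\rm mix\text{-}seq}(\epsilon)\le\left\lceil\frac n{1-\alpha}\log\frac n\epsilon\right\rceil,\qquad t_{\rm mix\text{-}hog}(\epsilon)\le\left\lceil\frac{n+\alpha\tau^*}{1-\alpha}\log\frac n\epsilon\right\rceil.$$

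The rounding is left implicit in [3], where the proof solves for a real value of $t$. It cannot be omitted: a single fair bit has $t_{\rm mix}(0.4)=1>\log2.5$.

### 5.2 A Negative Example: Adaptive Delays

This example explains the independence assumption in Section 3. It plays no part in the proofs of the theorems.

**Statement 1.** *If delays may depend on the past, there is a model with $n=2$, $\alpha=1/2$ and all delays at most $1$ for which $t_{\rm mix\text{-}hog}(\epsilon)=\infty$ whenever $\epsilon<1/32$.*

Such delays satisfy both moment bounds conditionally on the past, with $\tau=1$ and $\tau^*=2(\sqrt e-1)$. Those bounds alone therefore cannot imply Theorem 3. We make no claim about models between independent and fully adaptive delays.

### 5.3 Proof Outline

Fix an event at time $T$, and regard its conditional probability as a function of the history up to time $t$. Each entry of that history has an *oscillation*, the largest effect that altering the entry can have on this function.

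Now average out the last step. The oscillation of an entry in the last state passes to earlier entries. A fraction $1-1/n$ goes to the same variable one step earlier, because that variable is usually just copied. A fraction at most $\alpha/n$ goes to the entries that would be read in redrawing it.

We give oscillation at time $s$ the weight $w_s=e^{-rs}$, where $r=(1-\alpha)/(n+\alpha\tau^*)$. With these weights, the transfer never increases the weighted total. The total is at most $ne^{-rT}$ at time $T$, and at time $0$ it bounds the effect of the initial state.

The complete proof of Theorem 3 consists of Section B.1, the first proof in Section B.3, and Section B.4.

## 6 Conclusion

The mixing and bias bounds for asynchronous Gibbs sampling follow from one monotonicity property. Its proof separates the influence of the variables from the size of the delays, which enter only through a scalar inequality on the weights. To treat another tail assumption on the delays, it is enough to find new weights.

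## Appendix A: Additional Results

The first result here is the general bias bound of [3].

**Theorem 4.** *Let $\bar t$ be a convex, decreasing upper bound on $t_{{\rm SE\text{-}seq}(\omega)}$, and put $c=\bar t(\epsilon/2)/n$. If $\epsilon\ge\frac{2\omega\alpha\tau c}{n}e^{c(\alpha-1)_+}$, then*

$$t_{{\rm SE\text{-}hog}(\omega)}(\epsilon)\le\bar t(\epsilon)+\frac{2\omega\alpha\tau c^2}{\epsilon}\,e^{c(\alpha-1)_+}.$$

Fix $\epsilon$, $\omega$ and $\tau$, and consider a family of models with $\alpha=O(1)$ and $\bar t(\epsilon/2)=O(n)$. The hypothesis then holds for all large $n$, and the extra term is $O(1)$. This is Claim 1 of [3].

The second result appears to be new. It assumes only the bound on the expected delay.

**Theorem 5.** *If $\alpha<1$, then*

$$t_{\rm mix\text{-}hog}(\epsilon)\le\left\lceil\frac n{1-\alpha}\left(\log\frac{2n}\epsilon+\frac{2\alpha\tau}\epsilon\right)\right\rceil.$$

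## Appendix B: Proofs

We state the lemma, deduce the results from it, and then prove it.

### B.1 Statement of the Lemma

For a bounded function $g$ on $\Omega$, let $\delta_jg$ be the supremum of $|g(x)-g(y)|$ over states that differ only in coordinate $j$. Put $D(g)=\sum_j\delta_jg$. Changing one coordinate at a time gives

$$|g(x)-g(y)|\le\sum_{j:\,x_j\ne y_j}\delta_jg\le D(g).\tag{1}$$

If $v$ and $v'$ differ only in coordinate $j$, then every bounded function $\varphi$ satisfies

$$\Big|\sum_z\pi_i(z\mid v)\varphi(z)-\sum_z\pi_i(z\mid v')\varphi(z)\Big|\le a_{ij}\,(\sup\varphi-\inf\varphi).\tag{2}$$

For indicators this is the definition of $a_{ij}$. The general case follows by integrating over the level sets of $\varphi$.

**Oscillation Lemma.** *Let $w_0,w_1,\dots$ be nonnegative numbers with $w_0\ge1$ such that, for all $t$,*

$$\Big(1-\frac1n\Big)w_t+\frac\alpha n\max_j\mathbf E\big[w_{t-\tilde\tau_{j,t}}\big]\le w_{t+1}.\tag{3}$$

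*For any bounded $g$ and any $T$, the function $f(x)=\mathbf E[g(X_T)\mid X_0=x]$ satisfies $D(f)\le w_TD(g)$.*

Take $g=\mathbf 1_A$, where $A$ depends on at most $\omega$ variables, so that $D(g)\le\omega$. By (1), any two values of $f$ differ by at most $\omega w_T$. Averaging over initial states gives, for all $\mu$ and $\nu$,

$$\big\|P^{(T)}\mu-P^{(T)}\nu\big\|_{{\rm SV}(\omega)}\le\omega w_T.\tag{4}$$

For $\omega=n$, the left side is the total variation distance.

### B.2 Proofs of Bias Results

When all delays are zero, the weights $w_t=\lambda^t$ satisfy (3) with equality. Let

$$Kg(x)=\frac1n\sum_i\sum_z\pi_i(z\mid x)\,g(x^{i\leftarrow z})$$

be the sequential transition operator. The Oscillation Lemma gives $D(K^kg)\le\lambda^kD(g)$.

**Proof of Lemma 1.** A read $\tilde v_{j,t}$ can differ from $X_{j,t}$ only if variable $j$ was chosen in one of the last $\tilde\tau_{j,t}$ steps. The delay is independent of those choices, so this has probability at most $\tau/n$.

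Let $g$ be bounded. By (2) and (1), replacing $\tilde v_t$ by $X_t$ in $\sum_z\pi_i(z\mid\tilde v_t)\,g(X_t^{i\leftarrow z})$ changes the sum by at most $\delta_ig\sum_ja_{ij}\mathbf 1\{\tilde v_{j,t}\ne X_{j,t}\}$. Averaging over $i$ and taking expectations gives

$$\big|\mathbf E\,g(X_{t+1})-\mathbf E\,Kg(X_t)\big|\le\frac{\alpha\tau}{n^2}D(g).$$

Let $A$ depend on at most $\omega$ variables. Apply this inequality to $g=K^{T-1-t}\mathbf 1_A$, for which $D(g)\le\omega\lambda^{T-1-t}$. The differences for $t=0,\dots,T-1$ telescope to

$$\mathbf P(X_T\in A)-\mathbf E\,K^T\mathbf 1_A(X_0),$$

which proves the first bound. The second follows from $\lambda\le e^{(\alpha-1)_+/n}$. ∎

**Proof of Theorem 1.** The sequential sampler preserves $\pi$, so (4) gives

$$\|P^{(T)}_{\rm seq}\mu-\pi\|_{{\rm SV}(\omega)}\le\omega\lambda^T\le\omega e^{-(1-\alpha)T/n}.\tag{5}$$

This is at most $\epsilon$ at the stated time. ∎

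**Proof of Theorem 2.** Put $b=\frac{\omega\alpha\tau}{(1-\alpha)n}$, so that $b\le\epsilon/2$. By Lemma 1, the two samplers are always within distance $b$ of each other. At the stated time, the right side of (5) is at most $\epsilon e^{-2b/\epsilon}$. This is at most $\epsilon-b$, because $e^{-2u}\le1-u$ on $[0,1/2]$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 4.** Put $R=\frac{\omega\alpha\tau c}{n}e^{c(\alpha-1)_+}$, so that $R\le\epsilon/2$. Let $T=t_{{\rm SE\text{-}seq}(\omega)}(\epsilon-R)$. Then $T\le\bar t(\epsilon-R)\le cn$, so by Lemma 1 the two samplers are within distance $R$ at time $T$. Hence $t_{{\rm SE\text{-}hog}(\omega)}(\epsilon)\le T$. With $\theta=2R/\epsilon$, convexity gives

$$T\le\bar t(\epsilon-R)\le(1-\theta)\,\bar t(\epsilon)+\theta\,\bar t(\epsilon/2)\le\bar t(\epsilon)+\theta cn,$$

which is the stated bound. ∎

### B.3 Proofs of Mixing Time Results

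**Proof of Theorem 3.** Let $r=(1-\alpha)/(n+\alpha\tau^*)$ and $w_t=e^{-rt}$. Since $0<rn\le1$, convexity gives $e^{rk}\le1-rn+rn\,e^{k/n}$ for every $k$. Hence $\mathbf E[e^{r\tilde\tau_{j,t}}]\le1+r\tau^*$, and the left side of (3) is at most

$$w_t\Big(1-\frac1n+\frac\alpha n(1+r\tau^*)\Big)=w_t(1-r)\le w_{t+1}.$$

By (4), $\|P^{(T)}\mu-P^{(T)}\pi\|_{\rm TV}\le ne^{-rT}$, which is at most $\epsilon$ once $T\ge r^{-1}\log(n/\epsilon)$. The sequential bound is the case $\tau^*=0$. ∎

**Proof of Theorem 5.** For an integer $m\ge1$, set

$$u_t=\frac1m\sum_{k=0}^{m-1}\lambda^{(t-k)_+},\qquad b=\frac{\alpha\tau}{(1-\alpha)m},\qquad w_t=u_t+b.$$

Then $u_0=1$ and $\lambda u_t\le u_{t+1}$. The difference $u_t-u_{t+1}$ telescopes to $(\lambda^{(t-m+1)_+}-\lambda^{t+1})/m\le1/m$. It follows that $\mathbf E[w_{t-\tilde\tau_{j,t}}]\le w_t+\tau/m$, so the left side of (3) is at most

$$\lambda w_t+\frac{\alpha\tau}{nm}=\lambda u_t+b\le w_{t+1}.$$

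Now choose

$$L=\Big\lceil\frac n{1-\alpha}\log\frac{2n}\epsilon\Big\rceil,\qquad m=\Big\lfloor\frac{2n\alpha\tau}{(1-\alpha)\epsilon}\Big\rfloor+1,\qquad T=L+m-1.$$

Then $nw_T\le n\lambda^L+nb\le\epsilon$, and $T$ is at most the stated bound. Apply (4). ∎

**Proof of Statement 1.** On $\{-1,1\}^2$, let $\pi(x)=(1+x_1x_2/2)/4$. An update copies the value it reads for the other variable with probability $3/4$, and takes the opposite value otherwise. Thus $\alpha=1/2$. If $X_0=(1,1)$, let every delay at times $t\ge1$ equal $1$. For any other start, let every delay be $0$.

From $(-1,-1)$ we have $\mathbf E[X_{1,t}X_{2,t}]=1/2$ for all $t\ge1$. From $(1,1)$, each step changes one coordinate with probability at least $1/4$, so for $t\ge1$,

$$\mathbf E[X_{1,t+1}X_{2,t+1}]=\frac14\sum_{j=1}^2\mathbf E[X_{j,t-1}X_{j,t}]\le\frac38.$$

The two starts therefore give probabilities to $\{x_1=x_2\}$ that differ by at least $1/16$ at every time $t\ge2$. At times $0$ and $1$, their probabilities for the state $(1,1)$ differ by at least $3/4$. So the two laws are never both within $\epsilon<1/32$ of $P^{(t)}\pi$. ∎

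### B.4 Proof of the Lemma

We define functions $F_t$ on *all* sequences $h=(x_0,\dots,x_t)\in\Omega^{t+1}$, whether or not the sampler can produce them. Start with $F_T(x_0,\dots,x_T)=g(x_T)$, and for $t<T$ average out the last step:

$$G_i(h,y,v)=\sum_z\pi_i(z\mid v)\,F_{t+1}(h,y^{i\leftarrow z}),\qquad F_t(h)=\frac1n\sum_i\mathbf E\big[G_i(h,x_t,\tilde v)\big].$$

Here $\tilde v_j=x_{j,\,t-\tilde\tau_{j,t}}$, and the expectation is over the delays. The index and delays are independent of the past, so $F_0=f$.

Let $\delta_{j,s}F_t$ be the supremum of the change in $F_t$ when only the entry $x_{j,s}$ is altered, and put

$$\Phi_t=\sum_{s\le t}\sum_jw_s\,\delta_{j,s}F_t.$$

Since $\Phi_0\ge D(f)$ and $\Phi_T=w_TD(g)$, it suffices to prove that $\Phi_t\le\Phi_{t+1}$.

Write $d_i=\delta_{i,t+1}F_{t+1}$, and fix $i$ and the delays. The entry $x_{j,s}$ can affect $G_i(h,x_t,\tilde v)$ through each of its three arguments:

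- through $h$, by at most $\delta_{j,s}F_{t+1}$;
- through $x_t$, by at most $d_j$, and only if $s=t$ and $j\ne i$;
- through $\tilde v$, by at most $a_{ij}d_i$ according to (2), and only if $s=t-\tilde\tau_{j,t}$.

Adding these three effects and averaging over $i$ and the delays gives

$$\delta_{j,s}F_t\le\delta_{j,s}F_{t+1}+\mathbf 1\{s=t\}\Big(1-\frac1n\Big)d_j+\mathbf P(t-\tilde\tau_{j,t}=s)\,\frac1n\sum_ia_{ij}d_i.$$

Multiply by $w_s$ and sum over $j$ and $s\le t$. The first terms sum to $\Phi_{t+1}-w_{t+1}\sum_id_i$, so

$$\Phi_t\le\Phi_{t+1}+\sum_id_i\bigg[\Big(1-\frac1n\Big)w_t+\frac1n\sum_ja_{ij}\,\mathbf E\big[w_{t-\tilde\tau_{j,t}}\big]-w_{t+1}\bigg].$$

Each bracket is at most $0$, by (3) and $\sum_ja_{ij}\le\alpha$. ∎
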